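# On Gossip Shuffling: Every Communication Schedule That Averages Also Shuffles

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip methods for pairwise objectives use each contact between two nodes twice: the nodes average their estimates, and they swap auxiliary observations. Averaging is a linear iteration in dimension $n$ and is understood on very general communication schedules. Swapping is a random walk on $n!$ arrangements, and sharp bounds on its mixing have required schedules with special structure. We prove that averaging always controls swapping. Take any sequence of contacts, possibly adversarial and public, and swap with probability $1/2$ at each contact. Suppose that the sequence splits into $C$ stretches on each of which averaging reaches accuracy $1/(4k)$, where $C$ is an absolute constant. Then any $k$ observations end up jointly uniform to the same accuracy. For $k=n$, the network produces a nearly uniform permutation within a constant factor of its averaging time. We deduce an analogue of Aldous' spectral gap theorem for arbitrary ordered products of swaps, and a shuffling guarantee for networks in which most links are monitored.

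## 1 Introduction

Data collected by phones, sensors and other connected devices often have to be analysed without being gathered in one place. Gossip protocols do this through a succession of contacts between pairs of neighbours. When the target is a mean of local quantities, the two nodes only need to average their current values (Boyd et al., 2006). Ranking, metric learning and clustering lead instead to criteria that are averages over *pairs* of observations, and no node can evaluate a pair until some other observation has reached it.

The algorithms of Colin et al. (2015, 2016, 2026) therefore add a second operation. Each node keeps one auxiliary observation, and two nodes in contact swap theirs. At any time the auxiliary observations form a permutation of the dataset, and this permutation decides which pairs are evaluated. Colin et al. (2026) identify the non-uniformity of these pairs as the central difficulty. They bound its effect through the spectral gap when the contacts are independent uniform edges of a fixed graph.

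Two of the concerns raised in that paper lead outside this model. The first is tolerance to failures and delays, under which contacts need not be independent, stationary or drawn from one graph. The second is privacy: an eavesdropper knows who contacted whom, so the randomness of the contacts hides nothing. In both cases one has to understand swapping along a *given* sequence of contacts. There is then no generator, no reversibility and no symmetry to exploit. What remains available is the behaviour of averaging along the same sequence.

This article shows that no further information is needed. It makes three contributions.

1. On every schedule, the time needed to shuffle $k$ observations is within an absolute constant of the time needed to average to accuracy $1/(4k)$ (Theorem 1).
2. For every finite schedule, the spectral gap of swapping on all $n!$ arrangements is within an absolute constant of that of averaging (Theorem 2).
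3. On a regular graph with random contacts, the optimal shuffling time is retained up to a constant when an observer sees all contacts and all swap decisions outside a constant fraction of the links. The private links can be placed anywhere (Theorem 3).

Section 2 sets up the model and reviews earlier work. Section 3 states the main theorem and outlines its proof. Section 4 draws consequences for pairwise learning, and Section 5 discusses extensions and limitations. Complete proofs are in the Appendix.

## 2 Background and Preliminaries

We write $[n]=\{1,\dots,n\}$, with $n\ge2$. The canonical basis of $\mathbb R^n$ is $(e_i)$, the all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/n$. Euclidean and operator norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. A permutation $\sigma\in\mathfrak S_n$ is identified with the matrix such that $\sigma e_x=e_{\sigma(x)}$.

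### 2.1 Communication Schedules - Motivation and Framework

**Formal setup.** Each node holds one *token*, which stands for its auxiliary observation. Token $x$ starts at node $x$. A *schedule* $\mathcal S$ is a deterministic finite sequence of steps of two kinds.

- In a *fair swap* $\{i,j\}$, nodes $i\neq j$ toss a fresh fair coin and exchange their tokens on heads.
- In a *forced move*, the tokens are moved by a prescribed permutation.

Let $\sigma(x)$ be the final position of token $x$. The coins are needed because systematic swapping along a fixed sequence is deterministic. Forced moves account for swaps whose outcome is known. A random sequence of contacts that is independent of the coins is handled by conditioning on it.

**Gossip averaging.** To a fair swap $\{i,j\}$ we attach the matrix $W=I-\frac12(e_i-e_j)(e_i-e_j)^\top$, which averages coordinates $i$ and $j$. To a forced move we attach its permutation matrix. For a schedule of $T$ steps,
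$$M:=W_T\cdots W_1=\mathbb E[\sigma],\qquad M(b,x)=\mathbb P(\sigma(x)=b).$$
Thus $M$ is the map computed by gossip averaging along the schedule.

**Distance to uniformity.** For $1\le k\le n$, let $\Upsilon_k$ be the uniform law on $k$-tuples of distinct nodes, and set
$$d_k(\mathcal S)=\max_{x_1,\dots,x_k\text{ distinct}}\big\|\mathrm{Law}\big(\sigma(x_1),\dots,\sigma(x_k)\big)-\Upsilon_k\big\|_{\rm TV}.$$
This quantity is non-decreasing in $k$. At one end, $d_n$ is the distance from $\sigma$ to a uniform permutation. At the other, $2d_1=\max_{\|z\|_1\le1}\|Mz-Jz\|_1$ is the worst-case error of averaging.

The transition kernels on $k$-tuples are doubly stochastic. For the concatenation of two schedules, this gives
$$d_k(\mathcal S\mathcal S')\le\min\{d_k(\mathcal S),d_k(\mathcal S')\},\qquad 2d_k(\mathcal S\mathcal S')\le 2d_k(\mathcal S)\cdot2d_k(\mathcal S').\tag{1}$$

### 2.2 Shuffling by Swaps: Examples and Earlier Work

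**Random activations.** When the edges of a weighted graph swap at the rings of independent Poisson clocks, the tokens follow the interchange process. Caputo, Liggett and Richthammer (2010) proved Aldous' conjecture that its spectral gap equals the gap $\gamma$ of one token. Comparisons of mixing times were developed by Oliveira (2013), Hermon and Pymar (2020) and Alon and Kozma (2020). Alon (2026) bounds the mixing time by $O(\gamma^{-1}\log^2n)$ on every weighted graph, and obtains the order $\gamma^{-1}\log n$ of Oliveira's conjecture conditionally. These results average over the activations. Mironov (2026) treats public random activations on the complete graph.

**Designed schedules.** Fixed schedules are also known as switching networks. Czumaj (2015) constructed networks of depth $O(\log^2n)$ with nearly uniform output. The best-known example is the Thorp shuffle, for which Morris (2009) proved an $O(\log^4n)$ bound for even $n$. OpenAI (2026a) obtained the optimal order $\log n$ when $n$ is a power of two, in which case the shuffle sweeps through the directions of a hypercube.

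**Time-varying networks.** Suppose only that the pairs used in each successive window of steps form a connected graph. Averaging then contracts the squared distance to consensus by a factor $1-c/n^2$ per window, for an absolute $c>0$ (Nedić et al., 2009). The shuffling results above do not apply to such schedules.

Our proof uses several existing ideas. Following one token conditionally on the paths of others goes back to Morris (2006); see also Oliveira (2013) and Hoang, Morris and Rogaway (2012). That monotone functions have little weight at high Fourier degree is a classical principle (Bshouty and Tamon, 1996; Friedgut, 1998). The passage from $7n/8$ tokens to all $n$ is due to OpenAI (2026b), and we prove the quantitative form that we need. The main new steps are Propositions 2 and 3 below.

## 3 Decentralized Shuffling on an Arbitrary Schedule

### 3.1 Non-asymptotic Mixing Bound

**Theorem 1 (Averaging implies shuffling).** *There is an absolute integer constant $C$ with the following property. Let $1\le k\le n$ and $m\ge1$. If $\mathcal S$ is a concatenation of $Cm$ schedules, each satisfying $d_1\le1/(4k)$, then*
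$$2d_k(\mathcal S)\le(2k)^{-m}.$$

The $Cm$ schedules, which we call *phases*, may have different lengths and use unrelated graphs.

The theorem is tight up to the constant, in the following sense. For an infinite sequence of steps, let $\tau_k(\varepsilon)$ be the least $t$ such that every $t$ consecutive steps satisfy $d_k\le\varepsilon$. Since $d_1\le d_k$,
$$\tau_1\!\left(\tfrac1{4k}\right)\le\tau_k\!\left(\tfrac1{4k}\right)\le C\,\tau_1\!\left(\tfrac1{4k}\right).$$

**Remark (The examples revisited).** Any convergence bound for pairwise averaging is now also a bound for shuffling.

- On an adversarial time-varying network with connected windows, $O(n^2\log n)$ windows shuffle all the tokens.
- In the Thorp shuffle with $n$ even, $t$ shuffles send $x$ to $2^tx+u \bmod n$, with $u$ uniform on $\{0,\dots,2^t-1\}$. Hence $d_1\le n2^{-t}$, and $O(\log n)$ shuffles suffice.
- The interchange process consists of fair swaps at doubled rates. Given the activations up to time $t$, let $M$ be the averaging matrix. Then $\mathbb E\|(M-J)e_x\|^2\le e^{-\gamma t}$, so Markov's inequality and Theorem 1 give mixing time $O(\gamma^{-1}\log n)$.

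### 3.2 Averaging under Tracking - Convergence Analysis

A small number of tokens can be compared directly with independent ones.

**Proposition 1 (Few tokens).** *If $\mathcal S$ is a concatenation of two schedules with $d_1\le\varepsilon$, then*
$$d_k(\mathcal S)\le3k^2\varepsilon+\frac{9k^2\log n}{n}.$$

This bound is of no use beyond $k\approx\sqrt n$. To go further, we show that averaging survives when most tokens are followed through the network.

Given $V\subseteq[n]$, call the tokens in $V$ *hidden* and the others *tracked*. Let $\mathcal T_V$ be the $\sigma$-field generated by the complete paths of the tracked tokens. Let $\Pi_V$ be the orthogonal projector onto the vectors that are supported on $V$ and sum to zero. Define
$$N_V=\mathbb E[\sigma\mid\mathcal T_V],\qquad Q_V=N_V\Pi_V .$$
For $x\in V$, the vector $Q_Ve_x$ is the conditional law of $\sigma(x)$ minus the uniform law on $\sigma V$. For $2\le s\le n$, and $V$ uniform among the sets of size $s$, put
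$$r(s)=\frac{\mathbb E\|Q_V\|_F^2}{s-1}\in[0,1].$$
A set is *$p$-random* if it contains each element independently with probability $p$. Random hidden sets are always drawn independently of the coins.

**Proposition 2 (Spreading under tracking).** *For every schedule, all $b,x\in[n]$, every $p\in(0,1]$ and a $p$-random set $V$,*
$$\mathbb E\big[N_V(b,x)^{5/4}\,\big|\,x\in V\big]\le M(b,x)^{1+p/40}.$$

The danger here is that $x$ might draw its randomness from repeated swaps with a few companions, all of which could be tracked. A supermartingale shows that this is unlikely on every schedule.

Call a schedule a *round* if $d_1\le1/n$.

**Proposition 3 (Averaging under tracking).** *There are absolute constants $m_*$ and $n_0$ such that, for $n\ge n_0$, every concatenation of $m_*$ rounds satisfies $r(s)\le n^{-8}$ for all $s\ge n/10$.*

*Sketch of proof.* Proposition 2 gives $r\le n^{-\kappa}$ for one round, with a small absolute $\kappa>0$. These gains cannot simply be multiplied, because the matrices $Q$ of successive rounds depend on each other through the positions of the hidden tokens.

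However, $\mathbb E[N_V^\top N_V]$ is monotone in $V$ for the positive semidefinite order. At a suitable density $p$, this forces $V\mapsto\mathbb E[Q_V^\top Q_V]$ to be close to a polynomial of degree $n^{1/4}$. By Proposition 1, two intermediate rounds decorrelate such polynomials. Placing them between two good schedules therefore gains a further power of $n$, and a bounded number of repetitions suffices. ∎

Proposition 3 and the chain rule show that a typical set of about $7n/8$ tokens is jointly uniform. Fourier analysis on $\mathfrak S_n$ then gives Theorem 1. Appendices A and B contain the details.

### 3.3 A Spectral Gap Result for Ordered Products

For a schedule $\mathcal S$, let $\beta_{\rm av}=\|M-J\|$. Let $\beta_{\rm sw}$ be the norm of $f\mapsto\mathbb Ef(\sigma\,\cdot)$ on the mean-zero functions in $\ell^2(\mathfrak S_n)$.

**Theorem 2 (Spectral comparison).** *There is an absolute constant $c\in(0,1)$ such that, for every schedule,*
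$$\beta_{\rm av}\le\beta_{\rm sw}\le\max\{\beta_{\rm av},1/n\}^{c}.$$
*In particular, $\frac c2(1-\beta_{\rm av})\le1-\beta_{\rm sw}\le1-\beta_{\rm av}$.*

The theorem of Caputo, Liggett and Richthammer concerns weighted *sums* of swaps. Theorem 2 is a counterpart, up to a constant, for *products* in any prescribed order.

The term $1/n$ cannot be dropped. One sweep of a hypercube with $n\ge4$ nodes has $M=J$, but its output is not uniform, since all its probabilities are dyadic.

## 4 Decentralized Learning with Shuffled Observations

### 4.1 Fresh Pairings for a Pairwise Functional

Let node $i$ hold an observation $X_i$ and an auxiliary observation $Y_i$, initially equal to $X_i$. Consider a kernel with $|h|\le1$, the matrix $\mathbf H=(h(X_i,X_j))_{i,j}$, and the target $\widehat U_n=n^{-2}\sum_{i,j}h(X_i,X_j)$.

**Corollary 1 (Independent pairings).** *Suppose that the schedule splits into phases with $d_1\le1/(4n)$. Read the auxiliary observations after every $Cm$ phases, $N$ times in all. The $N$ resulting permutations are jointly within total variation distance $N(2n)^{-m}$ of independent uniform permutations. Moreover, the mean $Z$ of the $Nn$ values $h(X_i,Y_i)$ satisfies*
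$$\mathbb E(Z-\widehat U_n)^2\le\frac{\|(I-J)\mathbf H(I-J)\|_F^2}{n^2(n-1)N}+4N(2n)^{-m}.$$

*Proof.* The increments between readings are independent, and Theorem 1 applies to each of them. For a uniform permutation, one reading has mean $\widehat U_n$ and variance $\|(I-J)\mathbf H(I-J)\|_F^2/(n^2(n-1))$ (Hoeffding, 1951). Finally, $(Z-\widehat U_n)^2\le4$. ∎

The first term is at most $1/((n-1)N)$. Since $Z$ is a mean of local quantities, the nodes can then compute it by averaging.

The total variation statement also transfers any guarantee proved for independent random repartitions of the data, such as those studied by Vogel et al. (2019), to every schedule on which averaging works.

### 4.2 Shuffling with Monitored Links

Let $\mathcal G=([n],\mathcal E)$ be a connected graph with maximum degree $d_{\max}$, and let $\lambda$ be the smallest positive eigenvalue of its Laplacian. At each step, an independent uniform edge performs a fair swap. An observer sees every activated edge. It also sees every coin, except those tossed on a nonempty set $\mathcal E_0\subseteq\mathcal E$ of *private* edges.

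**Theorem 3 (Shuffling under observation).** *Set*
$$t_*=\frac{n\,d_{\max}}{|\mathcal E_0|}\cdot\frac{|\mathcal E|}{\lambda}.$$
*There is an absolute constant $C'$ such that, for $\delta\in(0,1)$, after at least $C't_*\log(n/\delta)$ steps,*
$$\mathbb E\,\big\|\mathrm{Law}(\sigma\mid\text{observer's view})-\Upsilon_n\big\|_{\rm TV}\le\delta .$$
*If $\mathcal E_0=\mathcal E$, one may take $t_*=|\mathcal E|/\lambda$ instead.*

The private edges need not form a connected graph. If $\mathcal G$ is regular and a fixed fraction of its edges is private, the bound is $O\big((|\mathcal E|/\lambda)\log(n/\delta)\big)$.

This order is optimal for $n\ge3$ and $\delta\le1/n$. Even with no observer, mixing one token to accuracy $\delta$ in $T$ steps requires $(1-\lambda/(2|\mathcal E|))^T\le2\delta$.

## 5 Concluding Remarks and Future Work

### 5.1 Multiple Points per Node

When nodes store several observations, two nodes in contact can pool their auxiliary observations and deal them back at random. Treating each memory slot as a position, this is a uniform shuffle of a set of positions. The corresponding averaging step replaces the values on that set by their mean.

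Theorem 1 holds for schedules with such steps, with $2C$ in place of $C$. Indeed, repeated fair swaps inside a set converge to its uniform shuffle, by Lemma 3 below. By (1), two phases satisfy $d_1<1/(4k)$ strictly. The theorem therefore applies to all close enough approximations, and its conclusion passes to the limit.

### 5.2 Differential Privacy

Colin et al. (2026) suggest randomizing the observations locally before they are exchanged. Theorem 3 shows that the exchanges can amplify this protection. Assume that the randomized reports cannot be recognized in transit, which on monitored links calls for re-randomized encryption. Let the observer see, in addition, which report ends at which node.

If a uniform shuffle of the reports is $(\varepsilon,\delta')$-differentially private, then the observer's information is $(\varepsilon,\delta'+(1+e^\varepsilon)\delta)$-differentially private. This is because replacing $\sigma$ by an independent uniform permutation changes every probability by at most $\delta$.

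For a common local randomizer with parameter $\varepsilon_0\le1$, and $n$ at least a constant times $\log(1/\delta')$, one can take $\varepsilon=O\big(\varepsilon_0\sqrt{\log(1/\delta')/n}\big)$ (Feldman, McMillan and Talwar, 2021).

### 5.3 Conclusion

The two operations of pairwise gossip converge on the same time scale, whatever the schedule. The result has three limitations. The constant produced by the proof is extremely large, so the theorem identifies the order of the shuffling time without giving a practical stopping rule. The convergence is in total variation and is not pointwise. Finally, the schedule must not depend on the hidden coins, and nodes must follow the protocol. It would be of interest to determine how few rounds suffice.

## A Additional Notation and Preliminary Results

Fix $\kappa=1/2000$, $j_*=16/\kappa$ and $\Delta=1/(20j_*)$. "Large $n$" means that $n$ exceeds an absolute constant. We write $\mathbb E_p$ for expectation over a $p$-random set $V$. Define
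$$K(V)=\mathbb E[Q_V^\top Q_V],\qquad a(p)=\mathbb E_p\operatorname{tr}K(V)=\mathbb E_p\big[(|V|-1)\,r(|V|);\ |V|\ge2\big],$$
where the first expectation is over the coins only. Since $\|N_V\|\le1$, we have $0\preceq K(V)\preceq\Pi_V$.

A fair swap is called *hidden* if both tokens involved in it are hidden.

**Lemma 1 (Conditioning on paths).** *The $\sigma$-field $\mathcal T_V$ determines which swaps are hidden and the coins of all other swaps. Given $\mathcal T_V$, the coins of the hidden swaps are independent and fair. Hence $N_V$ is the ordered product of the averaging matrices of the hidden swaps and the realized permutation matrices of the other steps. Moreover, $N_V\Pi_V=\Pi_{\sigma V}N_V$.*

*Proof.* The tracked paths show which swaps involve a tracked token, and how those coins fell. Conversely, by induction on time, any coin sequence with the same values at those swaps produces the same tracked paths. Each atom of $\mathcal T_V$ is therefore a subcube whose free coordinates are the hidden swaps.

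The last identity follows by conditioning $\sigma\Pi_V=\Pi_{\sigma V}\sigma$ on $\mathcal T_V$, which determines $\sigma V$. ∎

**Lemma 2 (Monotonicity).** *The function $r$ is non-increasing. For $0<p<1$,*
$$\mathbb E_p\sum_{y\in V}\|K(V)-K(V\setminus y)\|_F^2\le6a(p)-p\,a'(p).\tag{2}$$

*Proof.* Let $|V|=s\ge2$ and $y\in V$. Write $K=K(V)$, $\Pi'=\Pi_{V\setminus y}$ and $u_y=\Pi_Ve_y/\|\Pi_Ve_y\|$. Then
$$\Pi_V=\Pi'+u_yu_y^\top,\qquad\sum_{y\in V}u_yu_y^\top=\frac{s}{s-1}\Pi_V .$$

Since $N_V=\mathbb E[N_{V\setminus y}\mid\mathcal T_V]$, Jensen's inequality gives $\mathbb E\|N_Vv\|^2\le\mathbb E\|N_{V\setminus y}v\|^2$ for every $v$. The matrix $D=K(V\setminus y)-\Pi'K\Pi'$ therefore satisfies $0\preceq D\preceq I$. Hence
$$0\le\|D\|_F^2\le\operatorname{tr}D=\operatorname{tr}K(V\setminus y)-\operatorname{tr}K+u_y^\top Ku_y .$$
For $s\ge3$, averaging over $y$ and $V$ gives $(s-2)r(s-1)-(s-1)r(s)+r(s)\ge0$. This is the first claim.

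Next, $K-\Pi'K\Pi'$ is orthogonal to $D=\Pi'D\Pi'$ for the Frobenius inner product. Its squared norm is at most $2\|Ku_y\|^2\le2u_y^\top Ku_y$. Consequently
$$\sum_{y\in V}\|K-K(V\setminus y)\|_F^2\le\sum_{y\in V}\big(\operatorname{tr}K(V\setminus y)-\operatorname{tr}K\big)+6\operatorname{tr}K .$$
Both sides vanish when $|V|\le1$. Take expectations and use the Margulis–Russo identity
$$p\,\frac{d}{dp}\mathbb E_pg(V)=\mathbb E_p\sum_{y\in V}\big(g(V)-g(V\setminus y)\big)$$
with $g=\operatorname{tr}K$. ∎

By Hoeffding's inequality, a $p$-random set satisfies
$$\mathbb P\big(\big||V|-pn\big|>\Delta n/3\big)\le2e^{-2\Delta^2n/9}.\tag{3}$$
Since $r$ is non-increasing, it follows for large $n$ that
$$r(s)\le\frac{80\,a(p)}{n}\qquad\text{whenever }p\ge\tfrac1{40}\text{ and }s\ge\big(p+\tfrac\Delta3\big)n.\tag{4}$$

The next lemma will cover bounded $n$. Its proof is a standard argument on products of projections (cf. Amemiya and Ando, 1965).

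**Lemma 3 (Fixed network size).** *For every $n$ there is $c_n>0$ such that every schedule with $d_1<1/2$ satisfies $\beta_{\rm sw}\le1-c_n$.*

*Proof.* By relabelling, we may push all forced moves to the end, where they affect neither $d_1$ nor $\beta_{\rm sw}$. The pairs used then form a connected graph, because a component of size at most $n/2$ would force $d_1\ge1/2$.

The adjoint of the operator that defines $\beta_{\rm sw}$ is $P_T\cdots P_1$, where $P_t$ is the orthogonal projection in $\ell^2(\mathfrak S_n)$ onto the functions invariant under left multiplication by the $t$-th transposition. Take $f$ with mean zero and set
$$f_t=P_t\cdots P_1f,\qquad\theta^2=\|f\|^2-\|f_T\|^2=\sum_t\|f_t-f_{t-1}\|^2.$$
Let $\mathcal V_t$ be the intersection of the ranges of $P_1,\dots,P_t$, with $\mathcal V_0$ the whole space. Put $g_t=\operatorname{dist}(f_t,\mathcal V_t)$, so that $g_0=0$.

If $\mathcal V_t=\mathcal V_{t-1}$, then $g_t\le g_{t-1}$. Otherwise step $t$ merges two components, which happens at most $n-1$ times. In finite dimension, the distance to an intersection of two subspaces is at most a constant times the sum of the distances to them. Only finitely many pairs of subspaces can occur for a given $n$, so at a merging step
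$$g_t\le\operatorname{dist}(f_{t-1},\mathcal V_t)\le C_n(g_{t-1}+\theta).$$
Since $\mathcal V_T$ consists of the constants, $\|f_T\|=g_T\le C_n'\theta$. The definition of $\theta$ now gives the claim. ∎

## B Shuffling on an Arbitrary Schedule

### B.1 Proof of Proposition 1

We first recall a correlation inequality (cf. Liggett, 1985). For any schedule, tokens $x\ne y$ and $A\subseteq[n]$,
$$\mathbb P(\sigma(x)\in A,\ \sigma(y)\in A)\le\mathbb P(\sigma(x)\in A)\,\mathbb P(\sigma(y)\in A).\tag{5}$$
To prove it, take the product of the two conditional probabilities given the first $t$ steps. A step that is not a fair swap between $x$ and $y$ changes at most one factor, by a martingale increment. A fair swap between them changes the product from $((\alpha+\beta)/2)^2$ to $\alpha\beta$, for some $\alpha,\beta$. The product is thus a supermartingale, which gives (5).

Now fix distinct tokens $x_1,\dots,x_k$. Let $M'$ be the matrix of the first schedule, and let
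$$\Gamma=\{b:\ M'(b,x_l)\le2/n\text{ for all }l\}.$$
Each $l$ excludes at most $\varepsilon n$ nodes. Hence the event $E$ that all $k$ tokens are in $\Gamma$ after the first schedule has $\mathbb P(E^c)\le k(k+1)\varepsilon$. By (5), for $l\ne l'$ and $i\ne j$,
$$\mathbb P(E,\ x_l\text{ is at }i,\ x_{l'}\text{ is at }j)\le16/n^2\tag{6}$$
at the end of the first schedule. The two-token kernels are doubly stochastic, so (6) remains true throughout the second.

Number the steps of the second schedule $1,\dots,T$, and let $M_{>t}=W_T\cdots W_{t+1}$. Define a measure $\nu_t$ on $[n]^k$ as follows. Restrict to $E$, run the true process through step $t$, and then move the tokens independently according to $M_{>t}$. Thus $\nu_T$ is the true law restricted to $E$. Also, $\nu_0$ is within $\ell^1$ distance $2k\varepsilon$ of $\mathbb P(E)$ times the uniform law on $[n]^k$.

The constructions of $\nu_{t-1}$ and $\nu_t$ differ only when step $t$ is a fair swap $\{i,j\}$ between two of the $k$ tokens. By (6), this has mass at most $16k^2/n^2$. With $u=M_{>t}e_i$ and $v=M_{>t}e_j$, the two laws of that pair of tokens differ by
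$$\tfrac14(u+v)\otimes(u+v)-\tfrac12(u\otimes v+v\otimes u)=\tfrac14(u-v)\otimes(u-v).$$
The $\ell^1$ norm of this difference is $\frac14\|u-v\|_1^2$.

Passing from $M_{>t}$ to $M_{>t-1}$ replaces both columns $u$ and $v$ by $w=(u+v)/2$. By Pinsker's inequality, the sum of the Shannon entropies of the columns increases by
$$\mathrm{KL}(u\|w)+\mathrm{KL}(v\|w)\ge\tfrac14\|u-v\|_1^2.$$
That sum stays in $[0,n\log n]$ and is unchanged by forced moves. Therefore $\|\nu_T-\nu_0\|_1\le16k^2(\log n)/n$.

The uniform law on $[n]^k$ is within total variation distance $k^2/(2n)$ of $\Upsilon_k$. Altogether,
$$d_k\le k(k+1)\varepsilon+k\varepsilon+\frac{8k^2\log n}{n}+\frac{k^2}{2n}\le3k^2\varepsilon+\frac{9k^2\log n}{n}.\qquad∎$$

### B.2 Proof of Proposition 2

We may assume that $M(b,x)>0$. Let $\mathcal F_t$ be generated by the coins of the first $t$ steps. For each token $y$, set $H^y_t=\mathbb P(\sigma(y)=b\mid\mathcal F_t)$, and write $H_t=H^x_t$. Thus $H_0=M(b,x)$, and $H_T$ is the indicator of $\{\sigma(x)=b\}$.

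The martingale $H^y$ changes only at fair swaps that involve $y$. Its value is a function of the time and of the position of $y$, and this function is the same for all tokens. So if step $t$ is a fair swap between $x$ and a token $y_t$, then
$$H^{y_t}_{t-1}=H_{t-1},\qquad H_t=(1+\xi_t)H_{t-1},\qquad H^{y_t}_t=(1-\xi_t)H_{t-1}.\tag{7}$$
Here $y_t$ and $\delta_t:=|\xi_t|\le1$ are $\mathcal F_{t-1}$-measurable, and reversing the coin reverses the sign of $\xi_t$. Put $\xi_t=\delta_t=0$ at all other steps, and whenever $H_{t-1}=0$. Then $H_T=H_0\prod_t(1+\xi_t)$.

**Step 1: the randomness of $x$ comes from many partners.** Give each token $y\ne x$ a load, initially zero. When $x$ meets $y$ at step $t$, increase the load of $y$ by $\delta_t^2$ if it is currently below $1$, and leave it unchanged otherwise. The final loads $w_y$ lie in $[0,2]$ and do not depend on $V$.

Let $\Lambda_t$ be the total load after step $t$, and let $O_t$ be the set of tokens with load at least $1$. Define
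$$G_t=H_t+\sum_{y\in O_t}H^y_t .$$
We claim that $H_tG_t\,2^{-|O_t|}e^{-\Lambda_t}$ is a supermartingale. Both $O_t$ and $\Lambda_t$ are $\mathcal F_{t-1}$-measurable, and there are four cases.

1. Step $t$ is not a fair swap involving $x$. Then $H$, $O$ and $\Lambda$ are unchanged, and $G$ makes a martingale step.
2. The partner $y_t$ is in $O_{t-1}$. By (7), $G$ is unchanged. So are $O$ and $\Lambda$, while $H$ makes a martingale step.
3. The partner is not in $O_t$. Then $G_t=G_{t-1}+\xi_tH_{t-1}$, so
$$\mathbb E[H_tG_t\mid\mathcal F_{t-1}]=H_{t-1}(G_{t-1}+\delta_t^2H_{t-1})\le e^{\delta_t^2}H_{t-1}G_{t-1}.$$
This is compensated by the increase of $\Lambda$ by $\delta_t^2$.
4. The partner enters $O_t$. By (7), $G_t=G_{t-1}+H_{t-1}\le2G_{t-1}$. This is compensated by the increase of $|O|$, while $H$ makes a martingale step.

This proves the claim. Since $G_0=H_0$, $G_T\ge H_T$ and $|O_T|\le\Lambda_T$, we obtain
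$$\mathbb E\big[H_Te^{-2\Lambda_T}\big]\le H_0^2.\tag{8}$$

**Step 2: hidden partners spread the conditional law.** Fix $V\ni x$. Let $L=\prod(1+\xi_t)$ and $B=\sum\delta_t^2$, both taken over the steps at which $x$ meets a hidden token. These steps are hidden swaps. By Lemma 1, integrating out the hidden coins from last to first gives $\mathbb E[L\mid\mathcal T_V]=1$.

On $\{H_T=1\}$ we have $L>0$. Off this event, we read $H_TL^{-\theta}$ as zero. Hölder's inequality, applied to $H_T=H_TL^{-1/5}\cdot L^{1/5}$ with exponents $5/4$ and $5$, gives
$$N_V(b,x)^{5/4}=\mathbb E[H_T\mid\mathcal T_V]^{5/4}\le\mathbb E\big[H_TL^{-1/4}\,\big|\,\mathcal T_V\big].$$

The variable $H_TL^{-1/2}e^{B/8}$ equals $H_0$ times a product over the steps. The factor is $(1+\xi_t)^{1/2}e^{\delta_t^2/8}$ when $x$ meets a hidden token, and $1+\xi_t$ otherwise. Each factor has mean at most one given $\mathcal F_{t-1}$, because
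$$\tfrac12\big(\sqrt{1+\delta}+\sqrt{1-\delta}\big)\le1-\delta^2/8.$$
So this variable has expectation at most $H_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[N_V(b,x)^{5/4}\big]\le\big(H_0\,\mathbb E[H_Te^{-B/8}]\big)^{1/2}.\tag{9}$$

**Step 3: averaging over $V$.** We have $B\ge\sum_{y\in V\setminus x}w_y$, and $1-e^{-w/8}\ge w/10$ for $w\in[0,2]$. For fixed coins, and given $x\in V$, the mean of $e^{-B/8}$ over $V$ is therefore at most
$$\prod_{y\neq x}(1-pw_y/10)\le e^{-p\Lambda_T/10}.$$
Apply Jensen's inequality under the law conditioned on $\{H_T=1\}$. With (8), it gives
$$\mathbb E\big[H_Te^{-p\Lambda_T/10}\big]\le H_0^{1+p/20}.$$
Averaging (9) over $V$ and using the concavity of the square root yields the bound $H_0^{1+p/40}$. ∎

### B.3 Proof of Proposition 3

In a round, all entries of $M$ are at most $2/n$. Also $\|Q_V\|_F^2\le\sum_{x\in V}\sum_bN_V(b,x)^2$, and the entries of $N_V$ lie in $[0,1]$. Proposition 2 thus gives $a(p)\le n(2/n)^{p/40}$. Taking $p=1/40$ in (4), every round satisfies, for large $n$,
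$$r(s)\le n^{-\kappa}\qquad\text{for all }s\ge n/20.\tag{10}$$

**Lemma 4 (Amplification).** *Let $n$ be large, $\alpha\in[1/20,1/10]$ and $\eta\in[n^{-9},n^{-\kappa}]$. Let $\mathcal S_1$ and $\mathcal S_2$ both satisfy $r(s)\le\eta$ for all $s\ge\alpha n$. Let $\mathcal S_0$ consist of two rounds. Then the schedule that runs $\mathcal S_1$, $\mathcal S_0$, $\mathcal S_2$ in this order satisfies*
$$r(s)\le n^{-\kappa/2}\eta\qquad\text{for all }s\ge(\alpha+\Delta)n.$$

*Proof.* Subscripts $1,0,2$ refer to the three parts. Take $p$ in the interval $\mathcal I=[\alpha+\Delta/3,\ \alpha+2\Delta/3]$, and let $V$ be $p$-random. By (3),
$$0\le a_i(p)\le2n\eta\qquad(i=1,2,\ p\in\mathcal I).\tag{11}$$

**Step 1: reduction to a correlation.** By Lemma 1, $Q_V=Q_2\,\mathbb E[\sigma_0\mid\mathcal T_V]\,Q_1$. Here $Q_1$ is the matrix of $\mathcal S_1$ with hidden set $V$, and $Q_2$ is the matrix of $\mathcal S_2$ with hidden set $\sigma_0\sigma_1V$. Both are $\mathcal T_V$-measurable, so Jensen's inequality gives
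$$a(p)\le\mathbb E\|Q_2\sigma_0Q_1\|_F^2 .$$

The set $U=\sigma_1V$ is $p$-random and independent of all the coins, because the law of $V$ is invariant under permutations. Consider the *reversal* of $\mathcal S_1$, which lists its steps backwards and inverts its forced moves. Run with the same coins and hidden set $U$, it has the same hidden swaps. By Lemma 1, its $Q$-matrix is $Q_1^\top$. The same reasoning applies when $V$ is uniform of a given size, so the reversal has the same functions $r_1$ and $a_1$.

Let $K_1$ be the function $K$ of this reversal, and let $K_2$ be that of $\mathcal S_2$. Integrating out the coins of $\mathcal S_1$ and $\mathcal S_2$ with $U$ and $\sigma_0$ fixed gives
$$a(p)\le\mathbb E\operatorname{tr}\big(K_2(\sigma_0U)\,\sigma_0K_1(U)\sigma_0^\top\big).$$

Let $\mathcal H$ be the space of functions from subsets of $[n]$ to $n\times n$ matrices, with inner product $\langle F,F'\rangle=\mathbb E_p\operatorname{tr}(F(V)^\top F'(V))$. Permutations act isometrically on $\mathcal H$ by
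$$(\pi\cdot F)(V)=\pi F(\pi^{-1}V)\pi^\top.$$
Let $\mathbf T$ be the average of this action over $\pi=\sigma_0$, and let $\mathbf U$ be its average over a uniform $\pi$. Since $\sigma_0U$ is $p$-random and independent of $\sigma_0$, the bound above reads
$$a(p)\le\langle K_2,\mathbf TK_1\rangle .$$
The operator $\mathbf U$ is an orthogonal projector, and $\mathbf T-\mathbf U=\mathbf T(I-\mathbf U)$ has norm at most one.

**Step 2: low degrees.** For $A\subseteq[n]$, set
$$\chi_A(V)=\prod_{i\in A}\frac{\mathbb 1\{i\in V\}-p}{\sqrt{p(1-p)}}.$$
The functions $\chi_A\,e_ie_j^\top$ form an orthonormal basis of $\mathcal H$. A permutation $\pi$ permutes this basis by $(A,i,j)\mapsto(\pi A,\pi(i),\pi(j))$. Let $\ell=\lfloor n^{1/4}\rfloor$. The spans of the basis vectors with $|A|\le\ell$ and with $|A|>\ell$ are both invariant. Write $F^{>}$ for the component of $F$ in the second.

On the first span, every column of the matrix of $\mathbf T-\mathbf U$ has $\ell^1$ norm at most $2d_{\ell+2}(\mathcal S_0)$. Every row has $\ell^1$ norm at most $2$, since both matrices are doubly stochastic. By Schur's test and Proposition 1, the operator norm on this span is at most
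$$2\sqrt{d_{\ell+2}(\mathcal S_0)}=O\big(n^{-1/4}\sqrt{\log n}\big)\le n^{-1/5}.$$
Hence
$$a(p)\le\|\mathbf UK_1\|\,\|\mathbf UK_2\|+n^{-1/5}\|K_1\|\,\|K_2\|+\|K_1^{>}\|\,\|K_2^{>}\|.\tag{12}$$

**Step 3: the three terms.** The matrix $X=(\mathbf UK_i)(V)$ satisfies $X=\Pi_VX\Pi_V$ and commutes with all permutations of $V$. It is therefore a multiple of $\Pi_V$. Comparing traces shows that $X=r_i(|V|)\Pi_V$ when $|V|\ge2$. With (3), this gives
$$\|\mathbf UK_i\|^2\le n\eta^2+n\,\mathbb P(|V|<\alpha n)\le2n\eta^2.$$

Since $0\preceq K_i\preceq I$, (11) gives $\|K_i\|^2\le a_i(p)\le2n\eta$.

For the last term, expand $K_i=\sum_A\chi_A\widehat K_i(A)$. The formula for total influence (O'Donnell, 2014, Chapter 8), applied to each entry, states that
$$\sum_A|A|\,\|\widehat K_i(A)\|_F^2=(1-p)\,\mathbb E_p\sum_{y\in V}\|K_i(V)-K_i(V\setminus y)\|_F^2 .$$
By (2), $\ell\,\|K_i^{>}\|^2\le6a_i(p)-pa_i'(p)$.

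We now choose $p$. By (11) and the mean value theorem, some $p\in\mathcal I$ satisfies $|(a_1+a_2)'(p)|\le12n\eta/\Delta$. For this $p$,
$$\|K_1^{>}\|\,\|K_2^{>}\|\le\tfrac12\big(\|K_1^{>}\|^2+\|K_2^{>}\|^2\big)\le(12+6/\Delta)\,\frac{n\eta}{\ell}.$$

Substituting in (12) and using $\eta\le n^{-\kappa}$, we get $a(p)\le3n^{1-\kappa}\eta$ for large $n$. By (4), for $s\ge(\alpha+\Delta)n$,
$$r(s)\le240\,n^{-\kappa}\eta\le n^{-\kappa/2}\eta.\qquad∎$$

To finish the proof of Proposition 3, set $m_0=1$ and $m_{j+1}=2m_j+2$. By (10), Lemma 4 and induction on $j\le j_*$, every concatenation of $m_j$ rounds satisfies
$$r(s)\le n^{-\kappa(1+j/2)}\qquad\text{for all }s\ge(1/20+j\Delta)\,n .$$
Take $m_*=m_{j_*}$. ∎

### B.4 From Most Tokens to All Tokens

This step follows the approach of OpenAI (2026b). Write $D_\rho$ for the dimension of an irreducible unitary representation $\rho$, and put $\widehat\mu(\rho)=\sum_\pi\mu(\pi)\rho(\pi)$.

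We use the following estimate of Liebeck and Shalev (2004, Theorem 1.1), in which the sum runs over the irreducible representations of $\mathfrak S_n$:
$$\sum_\rho D_\rho^{-2}=2+O(n^{-2}).\tag{13}$$
In particular, these sums are bounded by an absolute constant $\zeta$.

**Lemma 5 (Fourier bound).** *Partition $[n]$ into blocks $B_1,\dots,B_8$, and let $\mathfrak H_i$ be the group of permutations of $B_i$. Let $\mu$ be a nonnegative measure on $\mathfrak S_n$ of mass at most one. Suppose that every left coset of every $\mathfrak H_i$ has mass at most $2|\mathfrak H_i|/n!$. Then, for every irreducible $\rho$,*
$$\|\widehat\mu(\rho)\|_F^2\le16\,\zeta\,D_\rho^{-1/2}.$$

*Proof.* Let $\alpha$ be an irreducible representation of $\mathfrak H_i$. Let $\phi$ be $D_\alpha/|\mathfrak H_i|$ times its character, extended by zero outside $\mathfrak H_i$. Then $P_{i,\alpha}=\widehat\phi(\rho)$ is the orthogonal projector onto the $\alpha$-isotypic component of $\rho$, and $\|\phi\|_2^2=D_\alpha^2/|\mathfrak H_i|$.

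On a left coset $\mathcal C$ of $\mathfrak H_i$, the function $\mu*\phi$ has $\ell^2$ norm at most $\mu(\mathcal C)\|\phi\|_2$. Since $\sum_{\mathcal C}\mu(\mathcal C)^2\le2|\mathfrak H_i|/n!$, Plancherel's formula gives
$$D_\rho\,\|\widehat\mu(\rho)P_{i,\alpha}\|_F^2\le n!\,\|\mu*\phi\|_2^2\le2D_\alpha^2 .$$

Restrict $\rho$ to $\mathfrak H_1\times\dots\times\mathfrak H_8$. Each irreducible summand is a tensor product $\alpha_1\otimes\dots\otimes\alpha_8$ of dimension at most $D_\rho$. One of its factors therefore has dimension at most $R=D_\rho^{1/8}$. The projectors commute, so $\sum_i\sum_{D_\alpha\le R}P_{i,\alpha}\succeq I$. It follows that
$$\|\widehat\mu(\rho)\|_F^2\le\frac{2}{D_\rho}\sum_{i=1}^8\sum_{D_\alpha\le R}D_\alpha^2\le\frac{16\,\zeta R^4}{D_\rho}.\qquad∎$$

**Lemma 6 (All tokens).** *For large $n$, every concatenation of $12m_*$ rounds satisfies $d_n\le1/(4n)$.*

*Proof.* First consider $m_*$ rounds, and reveal the final positions of the tokens in a uniformly random order. Suppose that the set $V$ of unrevealed tokens has size $s\ge n/10$, and that $x\in V$ comes next. By convexity, conditioning on whole paths instead of final positions can only increase the expected distance between the conditional law of $\sigma(x)$ and the uniform law on $\sigma V$. By Proposition 3, this expected total variation distance is at most
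$$\tfrac12\,\mathbb E\|Q_Ve_x\|_1\le\tfrac12\big(\mathbb E\|Q_V\|_F^2\big)^{1/2}\le\tfrac12n^{-7/2}.$$

Couple the positions one at a time and sum these errors. For a uniform set $B$ of any fixed size at least $n/10$, the restriction of $\sigma$ to $B^c$ is then at expected distance at most $\frac12n^{-5/2}$ from a uniform injection. Hence some partition into eight blocks of nearly equal sizes has the eight corresponding distances summing to at most $4n^{-5/2}$.

The restriction of $\sigma$ to $B_i^c$ specifies exactly the left coset $\sigma\mathfrak H_i$. The cosets with more than twice their uniform probability have total mass at most twice the corresponding distance. Remove all of them, for each $i$, from the law of $\sigma$. This leaves a measure $\mu$ that satisfies the hypothesis of Lemma 5 and has mass at least $1-n^{-2}$. The schedule contains a fair swap, so $\mathbb E\operatorname{sgn}\sigma=0$ and $|\widehat\mu(\operatorname{sgn})|\le n^{-2}$.

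Apply this construction separately to six consecutive groups of $m_*$ rounds. Let $\nu$ be the convolution of the six measures. It is dominated by the true law and has mass $\nu_0\ge1-6n^{-2}$. The Cauchy–Schwarz inequality, Plancherel's formula, Lemma 5 and (13) give
$$\|\nu-\nu_0\Upsilon_n\|_1^2\le|\widehat\nu(\operatorname{sgn})|^2+\sum_{D_\rho>1}D_\rho\|\widehat\nu(\rho)\|_F^2\le n^{-4}+(16\zeta)^6\sum_{D_\rho>1}D_\rho^{-2}=O(n^{-2}).$$
Thus $6m_*$ rounds give $d_n=O(1/n)$. By (1), $12m_*$ rounds give $d_n=O(n^{-2})$. ∎

### B.5 Proof of Theorem 1

By (1), it suffices to show that a bounded number of phases gives $d_k\le1/(4k)$. Fix an absolute threshold $n_1$ above which all the estimates for large $n$ hold.

- If $n\le n_1$, Lemma 3 shows that $j$ phases give $d_n\le\sqrt{n!}\,(1-c_n)^j$. A bounded $j$ suffices.
- If $n>n_1$ and $k\le n^{1/4}$, six phases give $d_1\le\frac12(2k)^{-6}$. By Proposition 1, twelve phases give
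$$d_k\le\frac{3}{128k^4}+\frac{9k^2\log n}{n}\le\frac1{4k}.$$
- If $n>n_1$ and $k>n^{1/4}$, any four phases form a round. By Lemma 6, $48m_*$ phases give $d_k\le d_n\le1/(4n)\le1/(4k)$. ∎

## C Spectral Comparison and Monitored Links

### C.1 Proof of Theorem 2

The representation of $\mathfrak S_n$ on $\mathbf 1^\perp$ occurs in the mean-zero part of $\ell^2(\mathfrak S_n)$. This gives $\beta_{\rm av}\le\beta_{\rm sw}$.

For the upper bound, put $\beta=\max\{\beta_{\rm av},1/n\}$ and assume $\beta<1$. Let $\mathcal P$ be $\mathcal S$ followed by its reversal, with fresh coins. Its averaging and swapping operators are self-adjoint. On mean-zero vectors they have norms $\beta_{\rm av}^2$ and $\beta_{\rm sw}^2$. Set
$$j=\left\lceil\frac{3\log n}{2\log(1/\beta)}\right\rceil\le\frac{3\log n}{\log(1/\beta)} .$$
Then $j$ copies of $\mathcal P$ satisfy $d_1\le\frac12\sqrt n\,\beta^{2j}\le1/(4n)$.

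By Theorem 1, $Cj$ copies satisfy $2d_n\le1/n$. The $\ell^2$ operator norm of convolution by a signed measure is at most its $\ell^1$ norm, so $\beta_{\rm sw}^{2Cj}\le1/n$. Hence $\beta_{\rm sw}\le\beta^{c}$ with $c=1/(6C)$.

The last assertion follows from $1-\beta^c\ge c(1-\beta)\ge\frac c2(1-\beta_{\rm av})$. ∎

### C.2 Proof of Theorem 3

Given the observer's view, the process is a schedule. Its fair swaps are the activations of private edges, and its other steps are forced moves. Let $M$ be its averaging matrix after $t$ steps.

The step matrices are independent, so $\mathbb E[M\otimes M]=\mathbf P^t$, where $\mathbf P=\mathbb E[W\otimes W]$. This is a symmetric Markov kernel on $[n]^2$. It is positive semidefinite, since each edge contributes an orthogonal projector. We first show that its spectral gap is at least $1/(16t_*)$.

For $f:[n]^2\to\mathbb R$, let $\mathcal D_1$ be the Dirichlet form, with counting measure, of the unit-rate two-token interchange process on the off-diagonal states. Set
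$$\mathcal D_2=\sum_{\{i,j\}\in\mathcal E}\big(f(i,i)-f(j,j)\big)^2,\qquad\mathcal D_3=\sum_{(i,j):\,\{i,j\}\in\mathcal E_0}\big(f(i,i)-f(i,j)\big)^2.$$
The three forms involve disjoint sets of transitions, and each such transition has probability at least $1/(4|\mathcal E|)$ under $\mathbf P$. Hence
$$\mathcal D:=\mathcal D_1+\mathcal D_2+\mathcal D_3\le4|\mathcal E|\,\langle f,(I-\mathbf P)f\rangle .$$

Subtract a constant from $f$ so that its off-diagonal mean is zero, and let $\bar f$ be its diagonal mean. The unit-rate interchange process has spectral gap $\lambda$ (Caputo, Liggett and Richthammer, 2010), and its two-token projection has at least this gap. Therefore
$$\sum_{i\ne j}f(i,j)^2\le\frac{\mathcal D_1}{\lambda},\qquad\sum_i\big(f(i,i)-\bar f\big)^2\le\frac{\mathcal D_2}{\lambda}.$$

For each oriented private edge $(i,j)$, write
$$\bar f=\big(\bar f-f(i,i)\big)+\big(f(i,i)-f(i,j)\big)+f(i,j).$$
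Squaring, summing and using $\lambda\le2d_{\max}$ gives
$$2|\mathcal E_0|\,\bar f^{\,2}\le3\Big(\frac{d_{\max}\mathcal D_2}{\lambda}+\mathcal D_3+\frac{\mathcal D_1}{\lambda}\Big)\le\frac{6d_{\max}}{\lambda}\,\mathcal D .$$
It follows that
$$\|f\|^2\le\Big(1+\frac{3nd_{\max}}{|\mathcal E_0|}\Big)\frac{\mathcal D}{\lambda}\le16\,t_*\,\langle f,(I-\mathbf P)f\rangle,$$
which is the claimed bound on the gap.

Consequently,
$$\mathbb E\|(M-J)e_x\|^2=\sum_b\mathbf P^t\big((b,b),(x,x)\big)-\frac1n\le\sqrt n\,e^{-t/(16t_*)}.$$
When all edges are private, $\mathbb E[W^\top W]$ is $I$ minus the Laplacian divided by $2|\mathcal E|$. The left side is then at most $e^{-t\lambda/(2|\mathcal E|)}$, which justifies the alternative value of $t_*$.

Since $d_1^2\le\frac n4\sum_x\|(M-J)e_x\|^2$, Markov's inequality shows that a stretch of $O(t_*\log n)$ steps satisfies $d_1\le1/(4n)$, except with probability at most $1/(4Cn)$. By Theorem 1, a block of $C$ such stretches has
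$$\mathbb E[2d_n]\le\frac1{2n}+\frac{2C}{4Cn}=\frac1n.$$
Distinct blocks are independent, so (1) gives $\mathbb E[2d_n]\le n^{-m}$ for $m$ blocks. Take $m=\lceil\log(1/\delta)/\log n\rceil$. ∎
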